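# A Short Convergence Proof for an Inertial Projection-Type Method for Strongly Monotone Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Shehu, Gibali and Sagratella proved two strong convergence theorems, one for each of two parameter rules, for an inertial projection-type method for quasi-variational inequalities in real Hilbert spaces. They assume a strongly monotone and Lipschitz continuous operator, a projection that varies slowly with the moving feasible set, and a suitably restricted stepsize. Under the same assumptions, we derive both theorems from one telescoping inequality for the fixed point residual. The proof needs no prior existence result and no lemma on recursive sequences. It also shows that the iterates trace a path of finite length.

**Keywords** Quasi-variational inequalities · inertial extrapolation step · fixed point residual · strong convergence

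**Mathematics Subject Classification (2000)** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

This paper concerns the *Quasi-Variational Inequality* (QVI), that is, a variational inequality whose feasible set depends on the unknown. Suppose that the operator is strongly monotone and Lipschitz continuous, and that the feasible set moves slowly enough. Then the solution is the fixed point of a contraction built from one projection; see Noor and Oettli [1] and Nesterov and Scrimali [2]. Mijajlović et al. [3] studied a relaxed iteration of this contraction.

Inertial steps, which go back to Polyak [4] and Alvarez and Attouch [5], were added to that iteration by Shehu et al. [6]. They proved strong convergence under two rules for the parameters. Under the first rule [6, Theorem 3.1], the inertial displacements are forced to be summable. The proof is brief, but it relies on the existence theorem of [1] and on a lemma of Xu [7] about recursive inequalities. Under the second rule [6, Theorem 3.3], the inertial parameters are nondecreasing and small. The proof uses the same two results, together with a long energy argument that gives boundedness of the iterates and square summability of the steps.

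Among later works, Maulén et al. [8] and Cortild and Peypouquet [9] treat inertial iterations of quasi-contractive operators, a wider class than ours. They assume that a fixed point exists, and work with squared distances to it and with nondecreasing inertial parameters. Yao et al. [10] design a linearly convergent inertial projection method for QVIs.

We keep the algorithm and the standing assumptions of [6], and we track the residual of the iterates instead of their distance to the solution. This has three advantages.

1. One argument covers both rules. Once the contraction is in place, it uses only the triangle inequality and one telescoping sum.
2. The solution is obtained as the limit of the iterates. Neither the existence theorem of [1], nor Banach's fixed point theorem, nor the lemma of [7] is invoked.
3. The inertial parameters in the second rule need not be monotone, and under both rules the step lengths are summable.

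The ingredients have a history. Paying for the length of a step by a decrease of the residual is the classical way of viewing a contraction as a mapping of Caristi type [11]; the residual also drives the proof of the contraction principle by Boyd and Wong [12]. Its monotonicity along relaxed iterations of nonexpansive mappings was used by Ishikawa [13]. Absorbing the previous step into a sum of step lengths is familiar from inertial methods for nonconvex minimization; see, e.g., [14]. Our contribution is to combine these devices in inequality (9) below, and to observe that this inequality yields both theorems of [6].

Section 2 states the assumptions and proves the standard contraction estimate. Section 3 contains the convergence proof. Section 4 gives an example on the size of the admissible inertia, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, let $\mathcal F:\mathcal H\to\mathcal H$, and let $K(x)\subseteq\mathcal H$ be nonempty, closed and convex for each $x\in\mathcal H$. The QVI asks for a point $x^*$ such that

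$$x^*\in K(x^*)\quad\text{and}\quad\langle\mathcal F(x^*),v-x^*\rangle\ge0\ \text{ for all }v\in K(x^*).\tag{1}$$

We use two textbook facts about the metric projection $P_C$ onto a nonempty, closed and convex set $C$ [15, Section 3]. It is nonexpansive, and

$$p=P_C(z)\iff p\in C\ \text{ and }\ \langle p-z,v-p\rangle\ge0\ \text{ for all }v\in C.\tag{2}$$

The following assumptions are common to both theorems of [6].

**Assumption 2.1**

(a) There are $0<\mu\le L$ such that, for all $x,y\in\mathcal H$,

$$\langle\mathcal F(x)-\mathcal F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\mathcal F(x)-\mathcal F(y)\|\le L\|x-y\|.$$

(b) There is $\lambda\ge0$ with $\lambda+\sqrt{1-\mu^2/L^2}<1$ such that

$$\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|\quad\text{for all }x,y,z\in\mathcal H.$$

(c) The stepsize $\gamma\ge0$ satisfies

$$\Big|\gamma-\frac{\mu}{L^2}\Big|<\frac{\sqrt{\mu^2-L^2\lambda(2-\lambda)}}{L^2}.$$

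Throughout, we write

$$T(x):=P_{K(x)}(x-\gamma\mathcal F(x)),\qquad\beta:=\lambda+\sqrt{1-2\mu\gamma+\gamma^2L^2}.\tag{3}$$

The next lemma is well known [1, 2, 6]. We prove it to keep the paper self-contained.

**Lemma 2.1** *Under Assumption 2.1, we have $\beta<1$, the mapping $T$ is $\beta$-Lipschitz continuous, and the fixed points of $T$ are exactly the solutions of* (1).

*Proof* Multiplying (c) by $L$ and squaring gives $1-2\mu\gamma+\gamma^2L^2<(1-\lambda)^2$. As $0\le\lambda<1$, this implies $\beta<1$ and $\gamma\ne0$.

For $u:=x-\gamma\mathcal F(x)$ and $v:=y-\gamma\mathcal F(y)$, expanding the square and using (a) gives $\|u-v\|^2\le(1-2\mu\gamma+\gamma^2L^2)\|x-y\|^2$. By (b) and nonexpansiveness,

$$\|T(x)-T(y)\|\le\|P_{K(x)}(u)-P_{K(y)}(u)\|+\|P_{K(y)}(u)-P_{K(y)}(v)\|\le\beta\|x-y\|.$$

Finally, since $\gamma>0$, the last claim is (2) with $C=K(x^*)$, $p=x^*$ and $z=x^*-\gamma\mathcal F(x^*)$. □

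## 3 The Inertial Method

In the notation (3), the method of [6] reads as follows.

**Algorithm 3.1**

**Initialization:** *Take any $x^0,x^1\in\mathcal H$.*

**Iterative step:** *For $k\ge1$, with parameters $\theta_k\ge0$ and $\alpha_k\in\,]0,1]$, set*

$$\begin{cases}y^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\alpha_k)y^k+\alpha_kT(y^k).\end{cases}\tag{4}$$

We prove convergence under a single condition on the inertia, which contains both rules of [6].

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1 with $\sum_{k=1}^\infty\alpha_k=\infty$. Suppose that*

$$\theta_k\|x^k-x^{k-1}\|\le\tau\|x^k-x^{k-1}\|+\epsilon_k\quad\text{for all }k\ge1,\tag{5}$$

*where $0\le\tau<\frac{1-\beta}{2}$, $\epsilon_k\ge0$ and $\sum_{k=1}^\infty\epsilon_k<\infty$. Then the QVI* (1) *has a unique solution $x^*$, the sequence $\{x^k\}$ converges strongly to $x^*$, and $\sum_{k=1}^\infty\|x^k-x^{k-1}\|<\infty$.*

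*Proof* The residual $r(x):=\|x-T(x)\|$ is $(1+\beta)$-Lipschitz continuous by Lemma 2.1. Put $d_k:=\|x^k-x^{k-1}\|$, so that $\|y^k-x^k\|=\theta_kd_k$. By (4),

$$\|x^{k+1}-y^k\|=\alpha_kr(y^k),\qquad\|x^{k+1}-T(y^k)\|=(1-\alpha_k)r(y^k).\tag{6}$$

Hence

$$\begin{aligned}r(x^{k+1})&\le\|x^{k+1}-T(y^k)\|+\|T(y^k)-T(x^{k+1})\|\\&\le(1-\alpha_k)r(y^k)+\beta\|x^{k+1}-y^k\|\\&=r(y^k)-(1-\beta)\|x^{k+1}-y^k\|.\end{aligned}\tag{7}$$

Replacing $y^k$ by $x^k$ costs little:

$$r(y^k)\le r(x^k)+(1+\beta)\theta_kd_k,\qquad\|x^{k+1}-y^k\|\ge d_{k+1}-\theta_kd_k.\tag{8}$$

Inserting (8) into (7), we obtain

$$r(x^{k+1})+(1-\beta)d_{k+1}\le r(x^k)+2\theta_kd_k.\tag{9}$$

Bound $\theta_kd_k$ by $\tau d_k+\epsilon_k$ and sum over $k=1,\dots,n$. The residuals telescope, and $\sum_{k=1}^nd_k\le d_1+\sum_{k=1}^nd_{k+1}$, so

$$(1-\beta-2\tau)\sum_{k=1}^nd_{k+1}\le r(x^1)+2\tau d_1+2\sum_{k=1}^\infty\epsilon_k.$$

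Thus $\sum d_k<\infty$, and $\sum\theta_kd_k<\infty$ by (5). Since $\mathcal H$ is complete, $\{x^k\}$ converges strongly to some point $x^*$, and so does $\{y^k\}$. By (6),

$$\sum_{k=1}^\infty\alpha_kr(y^k)=\sum_{k=1}^\infty\|x^{k+1}-y^k\|\le\sum_{k=1}^\infty(d_{k+1}+\theta_kd_k)<\infty.$$

As $r(y^k)\to r(x^*)$ and $\sum\alpha_k=\infty$, this forces $r(x^*)=0$. So $x^*$ is a fixed point of $T$, and it is the only one because $\beta<1$. By Lemma 2.1, it is the unique solution of (1). □

The two theorems of [6] are the cases $\tau=0$ and $\epsilon_k\equiv0$.

**Corollary 3.1** ([6, Theorem 3.1]) *Let Assumption 2.1 hold. In Algorithm 3.1, let $\sum_{k=1}^\infty\alpha_k=\infty$ and*

$$0\le\theta_k\le\begin{cases}\min\Big\{\dfrac{k-1}{k+\eta-1},\dfrac{\epsilon_k}{\|x^k-x^{k-1}\|}\Big\},&\text{if }x^k\ne x^{k-1},\\[3mm]\dfrac{k-1}{k+\eta-1},&\text{if }x^k=x^{k-1},\end{cases}$$

*where $\eta\ge3$, $\epsilon_k>0$ and $\sum_{k=1}^\infty\epsilon_k<\infty$. Then $\{x^k\}$ converges strongly to the unique solution of* (1).

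*Proof* Condition (5) holds with $\tau=0$. □

**Corollary 3.2** ([6, Theorem 3.3]) *Let Assumption 2.1 hold. In Algorithm 3.1, suppose that, for some $\epsilon\in\,]0,1[$, some $\theta$ and all $k\ge1$,*

$$\frac1{2(1-\beta)}\le\alpha_k<\frac1{1+\epsilon},\qquad0\le\theta_k\le\theta<\frac{\sqrt{1+8\epsilon}-1-2\epsilon}{2(1-\epsilon)}.$$

*Then $\{x^k\}$ converges strongly to the unique solution of* (1).

*Proof* The bounds on $\alpha_k$ give $\sum\alpha_k=\infty$ and $1+\epsilon<2(1-\beta)$. Rationalizing the bound on $\theta$ and using $4\epsilon\le(1+\epsilon)^2$, we get

$$\theta<\frac{2\epsilon}{\sqrt{1+8\epsilon}+1+2\epsilon}\le\frac{\epsilon}{1+\epsilon}\le\frac{1+\epsilon}4<\frac{1-\beta}2.\tag{10}$$

So (5) holds with $\tau=\theta$ and $\epsilon_k\equiv0$. □

*Remark 3.1* In [6, Theorem 3.3] it is also assumed that $\theta_k\le\theta_{k+1}$, which we do not need. Moreover, the bounds on $\alpha_k$ in Corollary 3.2 can be met only if $\beta<\frac12$, whereas Theorem 3.1 allows a constant positive inertial parameter for every $\beta<1$.

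*Remark 3.2* In Corollary 3.2 the convergence is in fact linear. Put $e_k:=\|x^k-x^*\|$. By (4) and Lemma 2.1,

$$e_{k+1}\le\big(1-\alpha_k(1-\beta)\big)\|y^k-x^*\|\le\tfrac12\big((1+\theta)e_k+\theta e_{k-1}\big)\le\big(\tfrac12+\theta\big)\max\{e_k,e_{k-1}\},$$

where the first inequality is the estimate (15) of [6]. By induction, $e_k\le(\frac12+\theta)^{\lfloor k/2\rfloor}\max\{e_0,e_1\}$, and $\theta<\frac{\epsilon}{1+\epsilon}<\frac12$ by (10). The complexity estimate [6, Theorem 3.2], which concerns a constant and hence nonsummable sequence $\{\epsilon_k\}$, is a separate statement and is not considered here.

## 4 An Example

The algorithm is unchanged, so we refer to [6, Section 4] for numerical tests. Here we show that the factor $\frac12$ in the condition $\tau<\frac12(1-\beta)$ of Theorem 3.1 cannot be replaced by any larger absolute constant.

Let $\mathcal H=\mathbb R$, $\mathcal F(x)=x$ and $K(x)\equiv\mathbb R$, with $\mu=L=1$ and $\lambda=0$. Every $\gamma\in\,]1,2[$ satisfies Assumption 2.1, and gives $\beta=\gamma-1$ and $T(x)=-\beta x$. Take

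$$\alpha_k\equiv1,\qquad\theta_k\equiv\tau:=\frac{1-\beta}{2\beta},\qquad x^0=1,\qquad x^1=-1.$$

If $x^{k-1}=-x^k$, then $y^k=(1+2\tau)x^k=x^k/\beta$, and so $x^{k+1}=-x^k$. Hence $x^k=(-1)^k$, which does not converge. Yet (5) holds with $\epsilon_k\equiv0$, and for any $c>\frac12$ we have $\tau<c(1-\beta)$ as soon as $\beta>\frac1{2c}$.

## 5 Conclusions

Under Assumption 2.1, both strong convergence theorems of [6] follow from inequality (9), which bounds each step by the decrease of the residual and the inertial displacement. Summing it gives a path of finite length, and the divergence of $\sum\alpha_k$ identifies the endpoint as the solution of the QVI. The inner product is used only to show that $T$ is a contraction whose fixed points are the solutions. The proof of Theorem 3.1 therefore applies, unchanged, to the iteration (4) for any contraction of a Banach space.
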